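# EXACT LOWER BOUNDS FOR THE BEST ITERATE OF THE DIRECT ELLIPSOID METHOD

Claude

*Autonomous unpublished manuscript*

We prove that the best feasible iterate of the central-cut ellipsoid method converges at exactly the geometric rate given by the volume bound. This holds on every nondegenerate linear program, for almost every starting radius and every combinatorial rule for choosing a violated constraint. It requires a blow-up factor greater than 1 that keeps the volumes decreasing and lies outside a discrete set of algebraic numbers. Without blow-up we obtain the same conclusion, in all large dimensions, for a suitable run on an explicit problem in Karmarkar's canonical form.

## 0. Introduction

Wu and Wu [1] run the ellipsoid method on Karmarkar's canonical problem with $n$ variables and $m$ homogeneous equations. With $d=n-m-1$, they bound the error $\varepsilon_k$ of the best feasible iterate by $n(n-1)(\max\bar c_i-\min\bar c_i)\exp(-k/(2(d+1)^2))$. Their proof allows the exponential to be replaced by $\rho_1^k$, where $\rho_1^d$ is the exact volume ratio:
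$$\rho_1=\frac d{\sqrt{d^2-1}}\Big(\frac{d-1}{d+1}\Big)^{1/(2d)}=\exp\Big(-\frac1{2d^2}+O(d^{-4})\Big).$$

Goffin [8] gives similar upper bounds for convex functions. Slow convergence in practice is well documented [3, 12], and the rescaled iteration has been studied as a dynamical system [11]. The oracle lower bound [10], however, is only of order $d\ln(1/\varepsilon)$. We know of no earlier lower bound with the exact rate for the best iterate on a fixed linear program. Such a bound does not follow from the size of the ellipsoids, because a centre may land on the optimum, or exponentially close to it, while the ellipsoid is still large.

Our Main Theorem shows that such accidents are too rare to affect the rate, so the worst-case rate is also the typical one. It concerns the method with a blow-up factor $\zeta>1$, the usual safeguard against rounding [9]. The factor may be arbitrarily close to 1, but we do not know whether that theorem holds for $\zeta=1$. For $\zeta=1$, which is the algorithm of [1], Theorem 2 exhibits one problem and one run with rate $\rho_1$ in each large dimension. Hence the exponent in [1] can be improved only by a factor $1+O(1/d)$.

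We borrow four ideas. Weights on the constraints come from Burrell and Todd [5], and contraction of positive maps from Birkhoff [13]. Counting cells by bounding local branching is standard for piecewise expanding maps [6]. The passage from frequent visits to an invariant set, in Lemma 3, follows work on the dynamical Mordell–Lang problem [2, 7].

## 1. The Problem and Its Normal Form

Let $d\ge2$, and let $x^*\in\mathbb R^d$ be an optimal solution, with value $l^*$, of
$$\min\{c^Tx\mid a_i^Tx\ge b_i,\ i=1,\dots,n\}.\tag{P}$$

**Assumptions.**

(A1) All $b_i$ are nonzero.

(A2) Exactly the constraints $1,\dots,d$ are active at $x^*$, and $a_1,\dots,a_d$ are linearly independent.

(A3) $c=\sum_{i\le d}\lambda_ia_i$ with all $\lambda_i>0$.

The last two express nondegeneracy. In [1], Karmarkar's problem $\min\{\bar c^T\bar x\mid\bar A\bar x=0,\ \bar e^T\bar x=n,\ \bar x\ge0\}$ is brought to the form (P) by the substitution $\bar x=\bar e+Ax$. Here $\bar e$ is the all-ones vector, $\bar A\bar e=0$, and the columns of $A$ are an orthonormal basis of the kernel of the equations. In that case all $b_i=-1$.

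Put $g_i=\lambda_ia_i$ for $1\le i\le d$, and $g_0=-c$. These $d+1$ vectors sum to zero, and any $d$ of them are independent. For $y=(y_0,\dots,y_d)>0$ put
$$H(y)=\sum_i y_ig_ig_i^T,\qquad \pi_i=\frac{y_i^{-1}}{\sum_jy_j^{-1}}.$$
The equation $H(y)v=g_j$ says that $y_ig_i^Tv-\delta_{ij}$ is independent of $i$. Since $\sum_i g_i^Tv=0$, we get
$$g_i^TH(y)^{-1}g_j=(\delta_{ij}-\pi_j)/y_i.\tag1$$

Let $\theta=(d-1)/(d+1)$ and $\gamma=2/(d-1)$. Let $F_j$ be the map that changes only $y_j$, replacing it by
$$y_j+\frac\gamma{g_j^TH(y)^{-1}g_j}=y_j\Big(1+\frac\gamma{1-\pi_j}\Big)=(1+\gamma)y_j+\frac\gamma{\sum_{i\ne j}y_i^{-1}}.\tag2$$
Finally, put
$$\xi_j(y)=\frac1{d+1}\,\frac{H(y)^{-1}g_j}{\sqrt{g_j^TH(y)^{-1}g_j}}.$$
By (1), neither $F_j$ nor $g_i^T\xi_j$ depends on the data of (P).

## 2. The Method with a Blow-up Factor

Fix $\zeta\ge1$ and $r>\|x^*\|$, and put $\alpha=\sqrt{\zeta d^2/(d^2-1)}$.

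**Algorithm.**

Step 1. Take $x_0=0$, $Q_0=r^2I$ and $k=0$.

Step 2. If $x_k$ is feasible, take $g=-c$. Otherwise take $g=a_i$ for some violated constraint $i$.

Step 3. Compute
$$x_{k+1}=x_k+\frac1{d+1}\frac{Q_kg}{\sqrt{g^TQ_kg}},\qquad Q_{k+1}=\alpha^2\Big(Q_k-\frac2{d+1}\frac{Q_kgg^TQ_k}{g^TQ_kg}\Big),$$
increase $k$ by one, and go to Step 2.

The algorithm of [1] has $\zeta=1$ and $r^2=n(n-1)$. The ellipsoid $E_k$ with centre $x_k$ and matrix $Q_k$ always contains $x^*$. Its volume is proportional to $\rho^{dk}$, where
$$\rho=\alpha\theta^{1/(2d)}=\sqrt\zeta\,\rho_1.$$
So the volumes decrease exactly when $\zeta<\zeta^*:=\rho_1^{-2}$. We write
$$\varepsilon_k=\min\{c^Tx_j-l^*\mid j\le k,\ x_j\text{ feasible}\}.$$

An iteration is *cut $0$* if $x_k$ is feasible, *cut $j$* if it uses constraint $j\le d$, and an *inactive cut* otherwise. For $0\le i\le d$ put
$$s_i=g_i^T(x_k-x^*),\qquad w_i=\sqrt{g_i^TQ_kg_i}.$$
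Then $c^Tx_k-l^*=s_1+\dots+s_d$. If $\chi$ is the cosine between $g$ and $g_i$ in the inner product $Q_k$, one iteration gives
$$s_i^+=s_i+\frac{\chi w_i}{d+1},\qquad w_i^+=\alpha w_i\sqrt{1-\frac{2\chi^2}{d+1}},\qquad Q_{k+1}^{-1}=\alpha^{-2}\Big(Q_k^{-1}+\frac{\gamma gg^T}{g^TQ_kg}\Big).\tag3$$

A rule for Step 2 is *combinatorial* if its choice is determined by the sets of violated constraints at iterations $0,\dots,k$. It may depend on the data of (P) in any way, but not on $r$. The least-index and cyclic rules are combinatorial. In Karmarkar's form so is the most-violated rule, because $x_k/r$ is determined by the earlier cuts.

## 3. Main Theorem and Lemmas

**Main Theorem.** *For each $d\ge2$ there is a set $Z_d$ of algebraic numbers, finite in every compact subinterval of $(1,\zeta^*)$, with the following property. Let $\zeta\in(1,\zeta^*)\setminus Z_d$, let* (P) *satisfy* (A1)–(A3), *and let Step 2 follow a combinatorial rule.*

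(a) *For every compact interval of radii $r>\|x^*\|$ there is a $C$ such that, for all $k$ and all $t>0$, the radii in it with $\varepsilon_k\le t\rho^k$ form a set of measure at most $Ct$.*

(b) *For almost every $r>\|x^*\|$ there is a $C$ such that*
$$C^{-1}k^{-2}\rho^k\le\varepsilon_k\le C\rho^k\qquad\text{for all large }k.$$

For example, the transcendental factor $\zeta=\exp(d^{-4})$ is allowed. With it, reaching error $\varepsilon$ takes $(2d^2+O(1))\ln(1/\varepsilon)$ iterations, up to an additive term of order $\ln\ln(1/\varepsilon)$.

**Corollary.** *Fix $n$, a factor $\zeta\in(1,\zeta^*)\setminus Z_d$, the radius $r=1$, and a combinatorial rule that does not depend on the data. Then the estimate in* (b) *holds for almost every problem* (P) *that has an optimal solution in the open unit ball.*

The proofs rest on four lemmas. The method is affinely invariant, so we use coordinates in which $g_1,\dots,g_d$ are the unit vectors. Put $\Lambda_k=(\det Q_k)^{1/(2d)}$, which is a constant multiple of $r\rho^k$. Fix a compact interval $J\subset(1,\zeta^*)$.

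**Lemma 1.** *There are integers $D$ and $L$, depending only on $d$ and $J$, such that the following hold for every $\zeta\in J$ and all large $k$. The threshold for $k$ is uniform over all runs on* (P) *with $r$ in a compact interval.*

(i) $Q_k^{-1}=H(p(k))+B_k$, *where $B_k$ is bounded and $D^{-1}\le\Lambda_k^2p_i(k)\le D$ for all $i$.*

(ii) *No inactive constraint is violated, and each of the cuts $0,\dots,d$ occurs in every $L$ consecutive iterations.*

PROOF: By (3) we can write $Q_k^{-1}=H(p)+B_k$ with $p\ge0$. Here $B_k\succeq0$ collects the initial matrix and the inactive cuts. If an inactive constraint is violated at $x_k$, then $\sqrt{g^TQ_kg}$ is at least its slack at $x^*$. Since $\alpha>1$, the matrices $B_k$ are bounded.

Drop the index $k$. Given $i$, let $i'\ne i$ minimise $p_{i'}$. Taking determinants shows that $p_{i'}\le\Lambda^{-2}$. Define $v$ by $g_i^Tv=1$, $g_{i'}^Tv=-1$, and $g_j^Tv=0$ for the other $j$. Let $B'=p_{i'}g_{i'}g_{i'}^T+B$. Then $B'\preceq Q^{-1}$ and $Q^{-1}v=p_ig_i+B'v$. For large $k$ we also have $v^TB'v\le2\Lambda^{-2}$. By the Cauchy–Schwarz inequality,
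$$1\le w_i^2\,v^TQ^{-1}v\le w_i^2(p_i+2\Lambda^{-2}).\tag4$$

Let $g$ be the vector of any cut other than cut $i$, and put $w_g=\sqrt{g^TQg}$. Then $|g^Tv|\le2w_g/\Lambda$. For cut $i'$ this follows from (4) applied to $i'$. For an inactive cut it holds because $w_g$ is bounded below. For the remaining cuts $g^Tv=0$. Therefore
$$p_i|g^TQg_i|=|g^Tv-g^TQB'v|\le4w_g/\Lambda.$$
If $w_i\le\Lambda/2$, then $p_iw_i^2\ge1/2$ by (4), and so the cosine in (3) satisfies
$$|\chi|\le8w_i/\Lambda.\tag5$$

Put $\kappa=1-\zeta^{-1/2}$. Because of the blow-up, $E_k\supset x^*+\kappa(E_k-x_k)$ for $k\ge1$. So $m_i:=s_i+w_i$ lies between $\kappa w_i$ and $2w_i$. By (3),
$$m_i^+-m_i=w_i\Big(\alpha\sqrt{1-2\chi^2/(d+1)}-1+\frac\chi{d+1}\Big).$$
This is nonnegative for $\chi=1$. It is also nonnegative for $|\chi|\le\chi_0$, where $\chi_0\in(0,1)$ depends only on $d$. By (5), $m_i$ can therefore decrease only when $w_i\ge\chi_0\Lambda/8$. Since $w_i^+\ge w_i/2$,
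$$m_i^+\ge\min\{m_i,\ \kappa\chi_0\Lambda/16\}.$$
As $\Lambda_k$ decreases to zero, $w_i\ge\kappa\chi_0\Lambda_k/32$ for all large $k$.

Now $p_i\le w_i^{-2}$, which gives the upper bound in (i). The matrix $Q_k/\Lambda_k^2$ has determinant 1 and a bounded inverse. So its eigenvalues lie between positive constants depending only on $d$ and $J$. In particular $E_k$ shrinks to $x^*$, and the inactive constraints are eventually satisfied.

Moreover, $E_k$ contains a ball about $x^*$ of radius proportional to $\Lambda_k$. Suppose that cut $j$ is absent from iterations $k,\dots,k+L-1$. The part of this ball in the cone $\{x\mid g_i^T(x-x^*)\ge0,\ i\ne j\}$ then lies in $E_{k+L}$. Comparing volumes bounds $L$, which proves (ii). Finally, cut $i$ makes $p_i\ge\gamma\alpha^{-2}w_i^{-2}$, and it recurs within $L$ iterations. This gives the lower bound in (i). $\square$

Put $\operatorname{osc}(y)=\ln(\max y_i/\min y_i)$ and $\Delta=2\ln D$. A *model orbit* of length $T$ consists of a word $\omega_0\dots\omega_{T-1}$ in the letters $0,\dots,d$ and positive vectors $y(0),\dots,y(T)$ such that:

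- $y(j+1)=F_{\omega_j}(y(j))$;
- $\operatorname{osc}y(j)\le\Delta$ for all $j$;
- every $L$ consecutive letters include all $d+1$ letters.

Write $F_\omega$ for the composite map.

**Lemma 2.** *If $\omega$ is the word of a sufficiently long model orbit, then $F_\omega$ fixes exactly one ray with $\operatorname{osc}\le2\Delta$. This ray attracts all rays with $\operatorname{osc}\le2\Delta$, and is spanned by a vector $y_\omega$ with algebraic coordinates.*

PROOF: Use the coordinates $\ln y$ modulo constants, in which osc is a norm. By (2), the Jacobian of $F_j$ is a stochastic matrix. Its row $j$ is positive, and its other rows are those of the identity. So each $F_j$ is nonexpansive.

A point of the ball $\mathcal B=\{\operatorname{osc}\le2\Delta\}$ therefore stays within $3\Delta$ of the model orbit, and hence in the compact set $\{\operatorname{osc}\le4\Delta\}$. There the product of the Jacobians over any $L$ consecutive letters has all entries bounded below. It thus contracts by a fixed factor less than 1.

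For a long word, $F_\omega$ is consequently $\frac13$-Lipschitz on $\mathcal B$. It maps $\mathcal B$ to within $\Delta$ of $y(T)$, and hence into $\mathcal B$. Banach's theorem now applies. Normalised by $y_0=1$, the fixed vector is the unique solution of a system of polynomial equations and inequalities over $\mathbb Q$, so it is algebraic. $\square$

Choose $f>0$ with $(d+1)^{df}\le\rho^{-1/2}$ for all $\zeta\in J$. Call $\alpha>0$ *resonant* if there are arbitrarily long model orbits for which, for some $i$, the partial sums
$$\sum_{l<j}\alpha^l\,g_i^T\xi_{\omega_l}(y(l)),\qquad0\le j<T,\tag6$$
take one and the same value at least $fT$ times.

**Lemma 3.** *There are only finitely many resonant numbers, and they are algebraic.*

PROOF: Let $\alpha_1,\alpha_2,\dots$ be any sequence of resonant numbers. We show that infinitely many of its terms are roots of a single nonzero polynomial with algebraic coefficients. Applied to a sequence of distinct terms and to a constant sequence, this proves both assertions.

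For each $\nu$ choose an orbit of length $T_\nu\ge\nu$ as in the definition. Passing to a subsequence, we may assume that $i$ is fixed. Let $u_j$ be $\alpha_\nu^{-j}$ times the difference between (6) and the repeated value. The points $z_j^\nu=(\alpha_\nu,y(j),u_j)$ lie in $M=(0,\infty)^{d+2}\times\mathbb R$. They satisfy $z_{j+1}^\nu=\Phi_{\omega_j}(z_j^\nu)$, where
$$\Phi_l(\alpha,y,u)=\big(\alpha,\ F_l(y),\ (u+g_i^T\xi_l(y))/\alpha\big).$$
These maps are Nash, that is, real analytic and semialgebraic. The ring of Nash functions on an open semialgebraic subset of a Euclidean space is Noetherian [4, Section 8.7]. So every nonempty family of zero sets of Nash functions on $M$ has a minimal member.

Call such a zero set $V$ *frequent* if
$$\limsup_{\nu\to\infty}\ T_\nu^{-1}\,\#\{j<T_\nu\mid z_j^\nu\in V\}>0.$$
The set $\{u=0\}$ is frequent. Let $V\subset\{u=0\}$ be a minimal frequent set, and let its upper limit exceed $2\mu>0$. Let $N$ be a length sufficient for Lemma 2.

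For infinitely many $\nu$ the orbit visits $V$ at times $j_1<\dots<j_q$ with $q\ge2\mu T_\nu$. We have $\sum_l(j_{l+N}-j_l)\le NT_\nu$. So at least $\mu T_\nu-N$ of these differences lie in $[N,N/\mu]$. There are only finitely many words of such lengths. For one of them, say $\omega$, the zero set $V\cap\Phi_\omega^{-1}(V)$ is therefore frequent. Minimality gives
$$\Phi_\omega(V)\subset V.$$

Let $G(\alpha,y)$ be the sum (6) over the whole word $\omega$, started at $y(0)=y$. For infinitely many $\nu$, the set $V$ contains a point $(\alpha_\nu,y,0)$ with $\operatorname{osc}y\le\Delta$. All its images under iterates of $\Phi_\omega$ have $u=0$. Hence $G(\alpha_\nu,F_\omega^e(y))=0$ for every $e\ge0$. Since $G$ is continuous and homogeneous in $y$, Lemma 2 gives
$$G(\alpha_\nu,y_\omega)=0.$$
Now $G(\cdot,y_\omega)$ is a polynomial with algebraic coefficients. It is nonzero, because the letter $i$ occurs in $\omega$ and $g_i^T\xi_i>0$. $\square$

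Next we vary the radius. Let $u=1/r$ range over a compact interval $I\subset(0,1/\|x^*\|)$, and put $X_k=x_k/r$. Constraint $i$ is violated exactly when $a_i^TX_k<b_iu$. Partition $I$ according to the sets of violated constraints at iterations $0,\dots,k-1$. For a combinatorial rule, induction shows that the classes are intervals, possibly single points, and that $X_k$ is constant on each. Call them the *cells of level $k$*, and let $N_k$ be their number.

**Lemma 4.** *If $\zeta\in J$ and $\alpha$ is not resonant, then $N_k=O(\rho^{-k})$.*

PROOF: Fix $T$ so large that $\rho^{T/2}\le1/2$ and that, on every model orbit of length $T$, no value of (6) is taken $fT$ times or more.

We claim that there is a $\delta>0$ with the following property. For all large $k$, all $u\in I$ and all $1\le i\le d$, fewer than $fT$ of the indices $0\le j<T$ satisfy
$$|a_i^TX_{k+j}-b_iu|\le\delta|b_i|\rho^k.\tag7$$

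Otherwise there are counterexamples with $k\to\infty$ and $\delta\to0$. By Lemma 1 we may pass to a subsequence along which $i$, the next $T$ cuts and the set of indices in (7) are fixed, and $\Lambda_k^2p(k)$ converges. Since $\Lambda_k^2B_k\to0$, equations (2) and (3) show that $\Lambda_k^2\alpha^{2j}p(k+j)\to y(j)$ for a model orbit. They also show that
$$(x_{k+j+1}-x_{k+j})/\Lambda_k\to\alpha^j\xi_{\omega_j}(y(j)).$$
By (7), $s_i(k+j)/\Lambda_k\to0$ for at least $fT$ indices $j$. The sums (6) at these indices are then equal, contrary to the choice of $T$. This proves the claim.

Let $I'$ be an interval of length at most $\delta\rho^k$ inside a cell of level $k$. The cells of levels $k,\dots,k+T$ that meet $I'$ form a tree. Only the constraints $1,\dots,d$ can be violated, so each node has at most $d+1$ children. If a node at depth $j$ has more than one child, then some threshold $a_i^TX_{k+j}/b_i$ lies in the closure of $I'$. In that case (7) holds for every $u\in I'$ in the node.

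Each path thus has at most $dfT$ branching nodes, so the number of leaves is at most
$$(d+1)^{dfT}\le\rho^{-T/2}\le\tfrac12\rho^{-T}.$$
The cells of level $k$ can be divided into at most $N_k+|I|/(\delta\rho^k)$ such intervals. Hence
$$\rho^{k+T}N_{k+T}\le\tfrac12\big(\rho^kN_k+|I|/\delta\big)$$
for all large $k$, and $\rho^kN_k$ is bounded. $\square$

We can now prove the Main Theorem. Let $\zeta\in J$, and suppose that $\alpha$ is not resonant. If $\varepsilon_k\le t\rho^k$, then for some $j\le k$,
$$0\le s_1(j)=\lambda_1r\,(a_1^TX_j-b_1u)\le t\rho^k.$$
In each cell of level $j$, this confines $u$ to an interval of length $O(t\rho^k)$. By Lemma 4 the total measure is
$$O\Big(t\rho^k\sum_{j\le k}\rho^{-j}\Big)=O(t),$$
which is (a). Taking $t=k^{-2}$ and applying the Borel–Cantelli lemma gives the lower bound in (b). For the upper bound, Lemma 1 shows that one of any $L$ consecutive late iterates is feasible and that $E_k$ has diameter $O(\rho^k)$.

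Let $Z_d$ be the set of $\zeta\in(1,\zeta^*)$ for which (a) or (b) fails for some problem and rule. We have shown that every member of $Z_d\cap J$ gives a resonant $\alpha$. Lemma 3 completes the proof. $\square$

For the Corollary, note that almost every solvable problem satisfies (A1)–(A3). Also, the run with right-hand side $b/r$ and radius 1 is a scaled copy of the run with right-hand side $b$ and radius $r$. So (b) applies to almost every point of each relevant ray in $b$-space, and Fubini's theorem gives the result. $\square$

## 4. The Method Without Blow-up

Now let $\zeta=1$, $\rho=\rho_1$, $n=d+2$ and $r^2=n(n-1)$. Consider Karmarkar's problem
$$\min\{\bar x_1+\dots+\bar x_d\mid\bar x_1+\dots+\bar x_{d+1}-(d+1)\bar x_n=0,\ \bar e^T\bar x=n,\ \bar x\ge0\}.\tag8$$

**Theorem 2.** *For all sufficiently large $d$, the violated constraints can be chosen so that the algorithm of* [1], *applied to* (8), *satisfies*
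$$\frac{\rho_1^k}{5d^2}\le\varepsilon_k\le n(n-1)\rho_1^k\qquad\text{for all large }k.$$

PROOF: The upper bound is that of [1]. We prove the lower bound.

The equations force $\bar x_n=1$. Thus $g_i=a_i$ and $s_i=\bar x_i$ for $1\le i\le d$, while $g_0=a_{d+1}$ and $\sum_{i=0}^d g_ig_i^T=I$. Constraint $d+1$ gives the same update as the objective, so we call both cut 0. Cut 0 is then available whenever $s_1,\dots,s_d\ge0$. We have $Q_k=\alpha^{2k}H(y)^{-1}$, where all $y_i$ start at $r^{-2}$ and cut $j$ applies $F_j$.

The run begins with a string of cuts 0, during which
$$s_1=\dots=s_d=1-\sqrt{(d+2)/d}\,\big(1-(d/(d+1))^k\big).\tag9$$
This is never zero, since the square root is irrational. It becomes negative after $O(d\ln d)$ iterations. We call these iterations the initial phase.

*Update formulas.* Put $t_i=-s_i/w_i$ and $\eta_i=\sqrt{y_i}$. By (1)–(3), cut $j$ gives, for $i\ne j$,
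$$\pi_j^+=\theta\pi_j,\qquad\pi_i^+=\pi_i\frac{1-\theta\pi_j}{1-\pi_j},\qquad t_j^+=t_j-\frac{1-t_j}d,\qquad t_i^+=\frac{t_i+\chi_{ij}/(d+1)}{\alpha\sqrt{1-2\chi_{ij}^2/(d+1)}},\tag{10}$$
where $\chi_{ij}=\sqrt{\pi_i\pi_j/((1-\pi_i)(1-\pi_j))}$.

By (1), cut $j$ lowers all the products $y_is_i$ with $i\ne j$ by the same amount. Let the *clock* $\beta$ be the running total of these amounts, and call $\tau_i=y_is_i+\beta$ the *deadline* of $i$. Constraint $i$ is violated exactly when $\tau_i<\beta$. Cut $j$ changes no deadline except $\tau_j$, and (1) and (2) give
$$\beta^+-\beta=\frac{\pi_j}{d+1}\,\frac{\alpha^k\eta_j}{\sqrt{1-\pi_j}},\qquad\tau_j^+-\tau_j=\frac{1-2t_j}{d-1}\,\frac{\alpha^k\eta_j}{\sqrt{1-\pi_j}}.\tag{11}$$
Let $\eta$ be the geometric mean of $\eta_1,\dots,\eta_d$. Put $h_k=\alpha^k\eta/d^3$, which increases with $k$.

*The rule.* The run consists of moves. Suppose that a move starts at time $k$.

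- If none of the constraints $1,\dots,d$ is violated, make cut 0.
- If exactly one is violated, cut it.
- Otherwise make a *double move*. Let $i$ maximise $t_i$ over $1,\dots,d$, and let $j$ be another violated constraint in this range. Let $\bar\tau=\max_{1\le l\le d}\tau_l$. Cut $i$ and then $j$, unless this would bring $\tau_i$ or $\tau_j$ within $h_k/2$ of $\bar\tau$. In that case cut $j$ and then $i$.

Both orders are legitimate, because cutting one constraint lowers the slack of the other.

We show by induction that, for all $1\le i,j\le d$ and at all times,
$$\eta_i/\eta_j\le1+d^{-1/5},\qquad|t_i|\le d^{-1/4},\qquad\pi_0\le d^{-1/2}.\tag{12}$$
All asymptotic notation below refers to $d\to\infty$ and is uniform in time. Initially the $\eta_i$ are equal, $-1/d\le t_i<0$ and $\pi_0=1/(d+1)$. Suppose that (12) holds up to the present time. One iteration changes $\eta_i$ and $\pi_0$ by a factor $1+O(1/d)$, and $t_i$ by $O(1/d)$. So it suffices to improve each bound in (12) by a constant factor, where for the first we mean the bound on $\eta_i/\eta_j-1$.

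Under (12), for distinct $i,j\ge1$ we have $\pi_i\sim1/d$, $\chi_{ij}\sim1/d$ and $\chi_{0i}\sim\sqrt{\pi_0/d}$. The last denominator in (10) lies between 1 and $1+O(d^{-2})$. By (11), a cut $j\ge1$ raises $\tau_j$ by $(1+o(1))d^2h_k$ and the clock by $(1+o(1))dh_k$.

*(i) The bound on $\pi_0$.* Consider $\ln\pi_0-t_0$, and recall that $|t_0|\le1$. Cut 0 lowers $\ln\pi_0$ by at least $2/d$ and $t_0$ by at most $1/d$. Any other cut raises $\ln\pi_0$ by $O(d^{-2})$ and raises $t_0$ by at least $\frac12\sqrt{\pi_0}\,d^{-3/2}-O(d^{-2})$. So $\ln\pi_0-t_0$ increases only when $\pi_0=O(1/d)$, and then by $O(d^{-2})$. Hence $\pi_0=O(1/d)$.

*(ii) The bound on $t_i$.* By (10), $t_i\ge-1/d$ is preserved. Since $x^*\in E_k$, we have $\sum_i(1-\pi_i)t_i^2\le1$. So only $O(d^{1/2})$ indices have $t_i\ge\frac14d^{-1/4}$. Put
$$U=\sum_{i\ge1}\max\{0,\ t_i-\tfrac12d^{-1/4}\}.$$
A cut $j\ge1$ raises $U$ by at most $O(d^{-3/2})$, and after cut 0 we have $U=0$. If $\max_{i\ge1}t_i\ge\frac12d^{-1/4}+1/d$ at the start of a move, the move includes a cut that lowers the largest term by at least $1/(2d)$. The move then lowers $U$. Otherwise $U=O(d^{-1/2})$ at the start of the move. Thus always $t_i\le\frac12d^{-1/4}+O(d^{-1/2})$.

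*(iii) Separation of deadlines.* Let $K$ be a time after the initial phase at which $s_1,\dots,s_d\ge0$. We prove that
$$s_1+\dots+s_d\ge r\rho^K/(5d^3).\tag{13}$$

First consider the order within a double move at time $k$. Postponing cut $i$ until after cut $j$ multiplies $\alpha^k$ by $1+(\frac12+o(1))d^{-2}$. It raises $t_i$ by $(1+o(1))d^{-2}$, changes $\pi_i$ by $O(d^{-3})$, and leaves $\eta_i$ unchanged. By (11), reversing the order therefore shifts each of the two new deadlines by $(\frac32+o(1))h_k$ in absolute value. So our rule ensures the following.

(∗) After a double move, either both new deadlines are more than $h_k/2$ from $\bar\tau$, or one of them is at a distance between $h_k/2$ and $3h_k$ from $\bar\tau$.

Every constraint $1,\dots,d$ has been cut before time $K$, since only cut $i$ raises $s_i$. List them as $i_1,\dots,i_d$ in the order of their last cuts. Let the move containing the last cut of $i_{d-1}$ start at time $k$. Suppose that the deadlines $\tau_1,\dots,\tau_d$ at time $K$ all lie in an interval $W$ of length $h_k/4$. Deadlines never decrease, and $\tau_{i_1}$ is already final at time $k$. So $\bar\tau\in W$ at time $k$.

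Suppose first that the move is double. The new deadline of $i_{d-1}$ lies in $W$, so the second alternative of (∗) holds. The deadline in that alternative lies outside $W$, and any further cut carries it far above $W$. This is a contradiction.

Suppose next that the move is single. Then $i_d$ is not violated at time $k$, but is cut later. So its final deadline is at least
$$\beta(k)+(1-o(1))d^2h_k.$$
Let $k_1$ be the time of the last cut of $i_1$. The final deadline of $i_1$ is at most $\beta(k_1)+(1+o(1))d^2h_{k_1}$. The last cuts of $i_1,\dots,i_{d-2}$ give $\beta(k)\ge\beta(k_1)+(1-o(1))d^2h_{k_1}$. So the final deadline of $i_1$ is at most $\beta(k)+o(d^2h_k)$. This is again a contradiction.

All deadlines $\tau_1,\dots,\tau_d$ at time $K$ are at least $\beta(K)$, so one of them satisfies $\tau_i-\beta\ge h_k/4$. Also $\eta_i(K)\sim\eta_{i_1}(K)=\eta_{i_1}(k)\sim\eta(k)$. Hence
$$s_i(K)\ge(1-o(1))\,\frac{\alpha^k}{4d^3\eta(k)}.$$
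By the Cauchy–Binet formula, $\det H(y)$ is proportional to $y_1\cdots y_d/\pi_0$. Each iteration multiplies it by $1/\theta$. Thus at every time $k$,
$$\eta^{2d}=(d+1)\pi_0\,\nu_k^{2d},\qquad\text{where }\nu_k=\theta^{-k/(2d)}/r=\alpha^k/(r\rho^k).\tag{14}$$
In particular $\eta\le(1+o(1))\nu_k$, and (13) follows.

*(iv) The bound on $\eta_i/\eta_j$.* Only cut 0 lowers $\pi_0$, and it does so by the factor $\theta$. In the initial phase $\pi_0\ge d^{-O(1)}$. Consider a later cut 0, at time $k$. By (13),
$$w_0\ge|s_0|\ge\alpha^k/(5d^3\nu_k).$$
On the other hand, $w_0^2\le\alpha^{2k}/y_0\sim\alpha^{2k}\pi_0d/\eta^2$. With (14) this yields $\pi_0\ge\pi_0^{1/d}/(26d^7)$, so $\pi_0\ge d^{-8}$. Hence $\pi_0\ge d^{-O(1)}$ at all times, and (14) gives $\eta\sim\nu_k$.

For $i\ge1$ put $v_i=(\tau_i-\beta)/\alpha^k$. Then $|v_i|\le|t_i|\eta_i=O(d^{-1/4}\nu_k)$. By (2) and (11), at every iteration,
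$$\big(1+O(d^{-1/4})\big)(\eta_i^+-\eta_i)=\alpha^{-k}(\tau_i^+-\tau_i)=\alpha^{-k}(\beta^+-\beta)+(v_i^+-v_i)+(\alpha-1)v_i^+.$$
Sum this up to the present time $K$, using $\alpha-1=O(d^{-2})$ and $\sum_{k\le K}\nu_k=O(d^2\nu_K)$. We obtain
$$\eta_i(K)=\frac1r+\sum_{k<K}\alpha^{-k}\big(\beta(k+1)-\beta(k)\big)+O(d^{-1/4}\nu_K).$$
The main terms do not depend on $i$, so $\eta_i/\eta_j=1+O(d^{-1/4})$. This closes the induction.

Since $r>d$, (13) shows that each feasible iterate $x_K$ after the initial phase has error at least $\rho^K/(5d^2)$. The finitely many earlier feasible iterates are not optimal, by (9). The theorem follows. $\square$

This example also shows why the quantifiers in our theorems are needed. In (8), the radius $r=(d+1)\|x^*\|$ gives $x_1=x^*$ for every $\zeta$. So "almost every radius" cannot be replaced by "every radius" in the Main Theorem. If instead we delete the variable $\bar x_n$ and the homogeneous equation, the algorithm of [1] starts with $r^2=d(d+1)$ and makes only objective cuts. Its error is then $d\,(d/(d+1))^k$, whose exponent has the order $1/d$ of Karmarkar's bound. Theorem 2 shows that adding one variable, fixed at the value 1, can reduce this exponent by a factor of about $2d$.
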